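\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\PIIE}{\mathrm{PIIE}}
\newcommand{\PIE}{\mathrm{PIE}}
\newcommand{\logit}{\operatorname{logit}}
\title{When an indirect effect proves a total effect: sharp bounds under the generalized front-door criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The population intervention indirect effect (PIIE) is identified even when exposure and outcome share an unmeasured cause and the exposure also acts on the outcome directly. In that model the direct effect can always offset the indirect effect on average. This paper asks whether it can do so for every person. Under the structural equation reading of the model, we characterize the observed data laws compatible with no total effect on anyone. With a continuous mediator all laws are compatible. With a finite-valued mediator that predicts the outcome, compatibility requires an exact and checkable coincidence among the mediator probabilities. We obtain sharp bounds on the proportion of people affected and on every convex measure of individual effect size. For an exposure that benefits no one, we obtain sharp bounds on the average effect and the attributable fraction. The lower bounds are typically positive, although no instrument, exclusion restriction or limit on exposure-outcome confounding is assumed. We also find the best constant by which the PIIE bounds the mean absolute total effect, extend this inequality to arbitrary hidden variable graphs, and give a root-$n$ estimator of the lower bound in the binary case.
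\end{abstract}

\section{Introduction}

The population intervention effect (PIE) of Hubbard and van der Laan (2008) measures how the mean outcome would change if an exposure were eliminated. When exposure and outcome have an unmeasured common cause, their joint distribution says little about it. The sharp bounds always contain zero (Manski, 1990), even if the exposure is known to benefit no one (Manski, 1997). Nor can such data show that a single person is affected (Tian and Pearl, 2000).

A mediator can help. Pearl's front-door criterion identifies the total effect if an unconfounded mediator carries all of it (Pearl, 2009). Fulcher, Shpitser, Marealle and Tchetgen Tchetgen (2020) dropped the exclusion restriction. They showed that the same formula then identifies the mediated component of the PIE, which they named the population intervention indirect effect (PIIE), and suggested reading it as partial identification of the total effect. Later work has reinterpreted the PIIE as the effect of an intervening variable (Wen et al., 2024) and has tested the front-door assumptions with an auxiliary variable (Bhattacharya and Nabi, 2022). A basic question seems not to have been raised: does a non-zero PIIE show that eliminating the exposure would change anyone's outcome?

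One would expect not. The direct effect is unrestricted and cannot be separated from confounding, so it appears free to cancel the indirect effect, as in familiar failures of transitivity of causation (Halpern, 2016). We show that this is right for averages and for continuous mediators, but wrong for most discrete mediators. To cancel person by person, the direct effect must recover the relevant part of the exposed mediator value from the unexposed one. A function of the unexposed value can take its values only with certain probabilities, and the data reveal whether these are the probabilities required. We turn this observation into an exact description of the testable content of the sharp null hypothesis, and into sharp bounds. For example, suppose the mediator and outcome are binary, and that in each covariate stratum exposure raises the prevalence of the mediator to at most one half. Then the proportion of the population affected is at least $|\PIIE|$, whatever the direct effect and the exposure-outcome confounding.

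The closest earlier results use mediators to bound probabilities of causation (Dawid et al., 2016; Murtas et al., 2017; Mueller et al., 2022; Xie and Li, 2026; Zhou and Sun, 2026). In particular, Demuru et al.\ (2026) give sharp bounds for a binary partial mediator whose mechanism is independent of that of the outcome, and show that the lower bound can improve. These results take the exposure to be unconfounded or its effect on the outcome distribution to be known. Here the outcome distribution of the exposed, had they been unexposed, is completely unrestricted. Polynomial programming can bound a counterfactual probability numerically for a given discrete law (Zhang et al., 2022; Duarte et al., 2024), whereas we give formulas and allow continuous outcomes and covariates. The sharp nulls of Miles (2023) and Kwon and Roth (2024) concern the indirect and the direct effect respectively; ours concerns the total effect.

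Section 2 contains the identification results and Section 3 treats inference. Section 4 gives a numerical illustration and Section 5 discusses the assumptions. Proofs are in the Appendix.

\section{Nonparametric Partial Identification}

Let $A$ be a binary exposure, $Z$ a mediator, $Y$ a real outcome and $C$ pre-exposure covariates. We use the structural equation model of Fulcher et al.\ (2020, Figure 1c and Appendix A2.2), with the errors of $A$ and $Y$ absorbed into the unmeasured cause $U$:
\begin{align*}
\text{S1. }\ & A=g_A(C,U),\qquad Z(a)=g_Z(a,C,\varepsilon),\qquad Y(a,z)=g_Y(a,z,C,U),\\
& \text{where $C$, $U$ and $\varepsilon$ are mutually independent.}
\end{align*}
All spaces are standard Borel, all functions are Borel, and $g_Y$ is bounded. Put $Z=Z(A)$, $Y(a)=Y(a,Z(a))$ and $Y=Y(A)$. A model satisfying S1 is \emph{compatible} if it reproduces the observed law of $(C,A,Z,Y)$. The outcome is called binary if $g_Y$ is restricted to $\{0,1\}$. Some results add that the exposure benefits no one:
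\[
\text{S2. }\ Y(1)\ge Y(0)\ \text{ almost surely.}
\]
Write $\pi=\Pr(A=1\mid C)$, and let $f_a$ be the law of $Z$ given $A=a$ and $C$. Dependence on $C$ is suppressed throughout. The positivity conditions are
\begin{align*}
\text{P1. }\ & 0<\pi<1\text{ almost surely};\\
\text{P2. }\ & Z\text{ takes values in a finite set }\mathcal Z,\text{ and }f_a(z)>0\text{ almost surely for all }a,z.
\end{align*}
Let $\mu(z)$ and $q_u(z)$ be the mean and the $u$-quantile of $Y$ given $A=1$, $Z=z$ and $C$. For a binary mediator put $p_a=f_a(1)$. The total effect is $\PIE=E\{Y-Y(0)\}$. By Lemma 1 of Fulcher et al.\ (2020), its indirect component is
\[
\PIIE=E\{Y-Y(A,Z(0))\}=E\{\PIIE(C)\},\qquad \PIIE(C)=\pi\sum_z\mu(z)\{f_1(z)-f_0(z)\}.
\]

Since $Y=Y(0)$ for the unexposed, only the exposed contribute to the individual effect $Y-Y(0)$. The first result lists what the data leave undetermined among them.

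\begin{lemma}
Assume P1--2. In every compatible model, given $A=1$ and $C$,
\[
Y=G_1(Z(1)),\qquad Y(0)=G_0(Z(0)),
\]
where $G_a=Y(a,\cdot)$ and
\begin{enumerate}
\item[(i)] the law $\gamma$ of $(Z(1),Z(0))$ has margins $f_1$ and $f_0$;
\item[(ii)] $G_1(z)$ has quantile function $u\mapsto q_u(z)$ for each $z$;
\item[(iii)] $(G_1,G_0)$ is independent of $(Z(1),Z(0))$.
\end{enumerate}
Conversely, any uniformly bounded specification satisfying (i)--(iii), measurable in $C$, arises from a compatible model in which $Y(1)\ge Y(0)$ among the unexposed.
\end{lemma}

Taking $G_0$ constant in $z$ gives $Y(0)$ any bounded law among the exposed. For a binary outcome the identified set of the PIE is therefore $[-\Pr(A=1,Y=0),\,\Pr(A=1,Y=1)]$, exactly as if the mediator had not been measured. Any information must concern the joint law of $Y$ and $Y(0)$.

\subsection{The sharp null hypothesis}

Let $H_0$ be the hypothesis that $Y(1)=Y(0)$ almost surely. The next theorem gives all of its observable implications, for a mediator of any type.

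\begin{theorem}
Under P1, some compatible model satisfies $H_0$ if and only if there is a real variable $K=k(A,Z,C)$ such that
\begin{equation}\label{K}
K\perp A\mid C\qquad\text{and}\qquad Y\perp Z\mid A,K,C.
\end{equation}
\end{theorem}

Thus everything in the mediator that predicts the outcome must fit into a summary whose distribution is the same at both exposure levels. The summary is a common function of $Z(0)$ and $Z(1)$ in the sense of G\'acs and K\"orner (1973).

\begin{corollary}
Assume P1.
\begin{enumerate}
\item[(i)] If $f_0$ and $f_1$ almost surely have no atoms, $H_0$ is compatible with the data.
\item[(ii)] Assume P2, and that almost surely $f_1(S)\ne f_0(T)$ for all non-empty proper subsets $S,T$ of $\mathcal Z$. Then $H_0$ is compatible with the data if and only if $Y\perp Z\mid A,C$.
\item[(iii)] Assume P2 with $Z$ binary. Then $H_0$ is compatible with the data if and only if, in almost every stratum of $C$, we have $Y\perp Z\mid A$, or $p_1=p_0$, or $p_1=1-p_0$.
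\end{enumerate}
\end{corollary}

The condition in (ii) excludes finitely many hyperplanes. It differs from faithfulness, which dismisses cancellation because it occurs on a null set of unknown parameters (Meek, 1995). Our condition concerns the observed law, and the conclusion covers every model that produces that law, however finely tuned.

\subsection{Sharp bounds}

We next determine how far from $H_0$ the data force the model to be. Let $\Gamma$ be the polytope of laws on $\mathcal Z\times\mathcal Z$ with margins $f_1$ and $f_0$. For a loss function $\ell$, define
\begin{equation}\label{lambda}
\lambda_\ell=\min_{\gamma\in\Gamma}\int_0^1\sum_{z'}\ \min_{m\in\mathbb R}\ \sum_z\gamma(z,z')\,\ell\{q_u(z)-m\}\,du .
\end{equation}

\begin{theorem}
Assume P1--2.
\begin{enumerate}
\item[(i)] Let $\ell:\mathbb R\to[0,\infty)$ be convex with $\ell(0)=0$. The minimum of $E[\ell\{Y-Y(0)\}]$ over compatible models is $E(\pi\lambda_\ell)$.
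\item[(ii)] The minimum of the PIE over compatible models satisfying S2 is $E(\pi\lambda_\ell)$, where $\ell(x)=x$ for $x\ge0$, $\ell(x)=\infty$ for $x<0$, and $0\cdot\infty=0$.
\end{enumerate}
In both cases the minimum in \eqref{lambda} is attained at a vertex of $\Gamma$.
\end{theorem}

The bound has a closed form for one binary mediator, and also for any number of binary mediators with separate errors.

\begin{corollary}
Assume P1--2.
\begin{enumerate}
\item[(i)] If $Z$ is binary, the minimum of $E|Y-Y(0)|$ is $E\{\pi\kappa\int_0^1|q_u(1)-q_u(0)|\,du\}$, where
\[
\kappa=\min\{\,|p_1-p_0|,\ |p_1+p_0-1|,\ p_1,\ 1-p_1\,\}.
\]
\item[(ii)] Strengthen S1 by requiring that $Z$ have binary components $Z_j(a)=g_j(a,C,\varepsilon_j)$, $j=1,\dots,d$, with independent errors $\varepsilon_j$. Put $p_{aj}=\Pr(Z_j=1\mid A=a,C)$ and
\[
\theta_j=\exp\big(-\big|\,|\logit p_{1j}|-|\logit p_{0j}|\,\big|\big).
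\]
Let $\beta_u(B)$, $B\subseteq\{1,\dots,d\}$, be the coefficients of $q_u(\cdot)$ in the basis $\chi_B(z)=\prod_{j\in B}(z_j-p_{1j})/\{p_{1j}(1-p_{1j})\}^{1/2}$. The minimum of $E[\{Y-Y(0)\}^2]$ is
\[
E\Big[\pi\sum_{B\neq\emptyset}\Big(1-\prod_{j\in B}\theta_j\Big)\int_0^1\beta_u(B)^2du\Big],
\]
which is at least $E[\pi(1-\max_j\theta_j)\operatorname{var}\{\mu(Z)\mid A=1,C\}]$.
\end{enumerate}
\end{corollary}

For a binary outcome we can give the entire identified sets. Put $F(t)=f_1\{z:\mu(z)>t\}$. For an ordering $\omega$ of $\mathcal Z$, let $\Sigma_\omega$ be the set of $f_0$-probabilities of its initial segments, including 0 and 1. Define
\begin{equation}\label{binary}
\lambda=\min_\omega\int_0^1\min_{x\in\Sigma_\omega}|F(t)-x|\,dt,\qquad
\lambda_+=\min_\omega\int_0^1\ \min_{x\in\Sigma_\omega,\ x\le F(t)}\{F(t)-x\}\,dt,
\end{equation}
and put $L=E(\pi\lambda)$ and $L_+=E(\pi\lambda_+)$.

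\begin{theorem}
Assume P1--2 and a binary outcome. The identified set of the proportion affected, $\Pr\{Y\ne Y(0)\}$, is
\[
[\,L,\ \Pr(A=1)-L\,].
\]
Under S2, the identified set of the PIE is
\[
[\,L_+,\ \Pr(A=1,Y=1)\,].
\]
\end{theorem}

Dividing the second interval by $E(Y)$ gives the identified set of the attributable fraction under S2. Dividing it by $\Pr(A=1,Y=1)$ gives that of the probability of necessity. Without the mediator all these intervals start at zero.

The quantity $\lambda$ is the error in approximating the law of $\mu(Z)$ among the exposed by a law whose atoms have the prescribed weights $f_0(z)$, a type of problem studied by Xu and Berger (2019). Two consequences follow from \eqref{binary}. First, $\lambda\le\max_z f_0(z)/2$, so the bound fades as the mediator becomes continuous. Corollary 2(ii) shows that a large number of levels need not have this effect when the components have separate errors. Second, computing $\lambda$ is NP-hard when the number of levels is part of the input. Indeed, if $\mu$ is the indicator of a set of $f_1$-probability $1/2$, then $\lambda=0$ exactly when the numbers $f_0(z)$ split into two groups of equal sum, which is the partition problem (Karp, 1972).

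\subsection{The PIIE as a bound on the total effect}

We now answer the question of the introduction in terms of the PIIE itself. Define
\[
\rho=\min\left\{\frac{|f_1(S)-f_0(T)|}{|f_1(S)-f_0(S)|}\ :\ S,T\subseteq\mathcal Z,\ f_1(S)\ne f_0(S)\right\},
\]
with $\rho=1$ if $f_0=f_1$. It lies in $[0,1]$ and depends only on the mediator model.

\begin{theorem}
Under S1 and P1--2,
\begin{equation}\label{rho}
E|Y-Y(0)|\ \ge\ E\{\rho\,|\PIIE(C)|\}.
\end{equation}
The factor $\rho$ cannot be improved. For every law of $(C,A,Z)$ satisfying P1--2 there is a model with a binary outcome in which equality holds and $\PIIE(C)\neq0$ wherever $f_0\ne f_1$.
\end{theorem}

So $1-\rho$ is the largest share of the indirect effect that a direct effect can cancel person by person. If $\rho=1$ almost surely, then $E|Y-Y(0)|\ge|\PIIE|$, and under S2 also $\PIE\ge|\PIIE|$. We have $\rho=1$ whenever the total variation distance between $f_0$ and $f_1$ is at most half the smallest gap between distinct values of $f_0(T)$. A sufficiently weak effect on the mediator therefore cannot be cancelled at all. For a binary mediator labelled so that $p_0\le1/2$, it is enough that $p_0/2\le p_1\le1/2$.

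\subsection{Arbitrary hidden variable graphs}

A version of \eqref{rho} holds in every causal graph. Consider a structural equation model with independent errors on a directed acyclic graph whose hidden variables have no parents. The observed variables $V$ include $A$ and $Y$ and have finite ranges. Let $D$ be the district of $A$, consisting of $A$ and the observed variables linked to it by a chain of shared hidden parents. Put $M=V\setminus D$.

For a configuration $v$ of $V$, let $Q_D(v)$ be the probability that $v$ satisfies the equations of all variables in $D$, and define $Q_M(v)$ likewise. When the observed law is positive, $Q_D$ is the product, over variables in $D$, of their observed conditional probabilities given their predecessors in a topological order, and similarly for $Q_M$ (Tian and Pearl, 2002). Write $Q^0(v)$ for a function $Q$ evaluated at $v$ with its $A$ coordinate set to 0.

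Let $Y^*$ be the outcome when $A$ is replaced by 0 in the equations of $M$ only. This is an edge intervention in the sense of Shpitser and Tchetgen Tchetgen (2016). The modified system has law $Q_DQ_M^0$, so $\PIIE=E(Y-Y^*)$ is identified. For the graph of S1 it is the PIIE defined above.

A response type $r$ assigns to each variable in $D$ a function of its observed parents. Let $N_r$ be the set of configurations obeying all these functions. Let $N_r'$ be the set of configurations with $A=0$ that obey all of them except possibly the one for $A$. As $r$ and $y$ vary,
\[
\Lambda_{r,y}(Q)=\sum_{v\in N_r,\ v_Y>y}Q(v)\ -\sum_{v\in N_r',\ v_Y>y}Q(v)
\]
ranges over finitely many linear forms, determined by the graph and the ranges. Let $\rho(Q)$ be the minimum of $|\Lambda(Q)|/|\Lambda(Q)-\Lambda(Q^0)|$ over the forms with non-zero denominator, or 1 if there are none.

\begin{theorem}
Every model on the graph satisfies
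\[
E|Y-Y(0)|\ge\rho(Q_M)\,|\PIIE|.
\]
Let $\mathcal Q$ be the set of functions $Q_M$ generated by models on the graph. Then $\rho>0$ on an open dense subset of $\mathcal Q$, obtained by removing finitely many hyperplanes.
\end{theorem}

Hence in any graph, outside an explicit set of observed laws, a non-zero PIIE proves that the exposure has a total effect on someone. We do not claim that this constant is the best possible in every graph.

\section{Estimation and Inference}

When $\rho=1$, the estimators of Fulcher et al.\ (2020) already estimate a valid lower bound. We now estimate the sharp bound $L$ for binary $Z$ and $Y$ and arbitrary $C$.

Put $\delta=\mu(1)-\mu(0)$, so that $L=E(\pi|\delta|\kappa)$. For $b=(b_0,b_1)$ in $\{(0,0),(1,0),(0,1),(1,-1)\}$, let $d_b=p_1-b_0-b_1p_0$. Then $\kappa=\min_b|d_b|$. From now on let $b$ be a minimizer, let $\Delta$ be the gap between the two smallest of these four absolute values, and let $s\in\{-1,1\}$ be the sign of $\delta d_b$. Define
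\[
\varphi=s\Big[A\delta(Z-b_0-b_1p_0)+Ad_b\frac{2Z-1}{f_1(Z)}\{Y-\mu(Z)\}-(1-A)\frac{\pi}{1-\pi}\,b_1\delta\,(Z-p_0)\Big].
\]
For $s=1$ and $b=(0,1)$ this is the uncentered efficient influence function of the PIIE.

Estimate $\pi,p_0,p_1,\mu$ from an independent training sample, and substitute the estimates everywhere, including in $b$ and $s$, to obtain $\hat\varphi$. Let $\hat L$ and $\hat\sigma^2$ be the sample mean and variance of $\hat\varphi$ over $n$ independent observations. We use margin conditions of the kind used for other non-smooth functionals (Luedtke and van der Laan, 2016; Kallus, 2022).
\begin{enumerate}
\item[R1.] The estimates lie in $[0,1]$, and their largest uniform error is $e=o_p(n^{-1/4})$. The true and estimated $\pi$ and $p_1$ lie in $[\eta,1-\eta]$ for a fixed $\eta>0$.
\item[R2.] $\Pr(\Delta\le t)=O(t)$ as $t\downarrow0$.
\item[R3.] $\Pr(|\delta|\kappa\le t)=O(t)$ as $t\downarrow0$.
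\end{enumerate}

\begin{theorem}
Assume P1--2 and R1--2. Fix $\sigma_0>0$ and $0<\alpha<1/2$, and let $z_{1-\alpha}$ be the standard normal quantile. Then
\[
\liminf_{n\to\infty}\Pr\big\{L\ge\hat L-z_{1-\alpha}\max(\hat\sigma,\sigma_0)/\sqrt n\big\}\ge1-\alpha .
\]
If R3 also holds, then $\sqrt n(\hat L-L)=n^{-1/2}\sum_{i=1}^n(\varphi_i-L)+o_p(1)$.
\end{theorem}

The first statement allows $L=0$. Rejecting $H_0$ when the lower confidence limit is positive therefore gives an asymptotically valid test.

\section{Numerical Illustration}

Take no covariates, $\pi=0.5$, $p_0=0.1$, and a binary outcome with $\mu(0)=0.1$ and $\mu(1)=0.9$. Let the risk among the unexposed, at both mediator levels, equal the overall risk among the exposed. Exposure and outcome are then independent in the data. Table 1 gives exact values from Theorem 3.

\begin{table}[h]\centering
\caption{Identified sets. Without the mediator, every lower limit is zero.}
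\begin{tabular}{ccccc}\hline
$p_1$ & PIIE & $\rho$ & Proportion affected & PIE under S2\\ \hline
0.1 & 0 & 1 & $[0,\ 0.50]$ & $[0,\ 0.09]$\\
0.2 & 0.04 & 1 & $[0.04,\ 0.46]$ & $[0.04,\ 0.13]$\\
0.4 & 0.12 & 1 & $[0.12,\ 0.38]$ & $[0.12,\ 0.21]$\\
0.7 & 0.24 & $1/3$ & $[0.08,\ 0.42]$ & $[0.24,\ 0.33]$\\
0.9 & 0.32 & 0 & $[0,\ 0.50]$ & $[0,\ 0.41]$\\ \hline
\end{tabular}
\end{table}

At $p_1=0.4$, eliminating the exposure changes the outcome of at least 24\% of the exposed. If it benefits no one, it accounts for at least $0.12/0.42=2/7$ of all cases. At $p_1=0.9$ the PIIE is largest and yet proves nothing about the total effect. There one may have $Z(1)=1-Z(0)$ for everyone, and the direct effect can reverse the switch.

\section{Discussion}

The generalized front-door model contains information about the total effect, and that information concerns individual effects. One unconfounded discrete mediator is enough to obtain it. Pathways that bypass the mediator may be left unmeasured, since they belong to the unrestricted direct effect.

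Two requirements deserve attention. First, S1 is a cross-world assumption, and it is stronger than the conditions M1--3 that Fulcher et al.\ (2020) use to identify the PIIE. Those conditions restrict $Y(a,z)$ only among people with $A=a$. They remain true if $Y(1-A,z)$ is redefined to equal $Y$ for every $z$, which makes $H_0$ hold, so M1--3 alone can never refute $H_0$. Assumption S1 holds by design when the mediator is assigned from $(A,C)$ by a randomizing device that affects nothing else, as in a recommender system. No assumption is needed on how the device's draws under the two exposure levels are related.

Second, the mediator must really be discrete. Dichotomizing a continuous mediator generally lets $\varepsilon$ reach the outcome other than through $Z$, which violates S1. By Corollary 1(i), S1 for the original mediator cannot refute $H_0$.

We have not treated inference for $L_+$, which Table 1 shows can change abruptly with the mediator probabilities. Sharp bounds for the general graphs of Section 2.4 also remain open.

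\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bhattacharya, R. and Nabi, R. (2022). On testability of the front-door model via Verma constraints. \emph{Proc.\ UAI}.

Cambanis, S., Simons, G. and Stout, W. (1976). Inequalities for $Ek(X,Y)$ when the marginals are fixed. \emph{Z.\ Wahrsch.\ Verw.\ Gebiete} 36, 285--294.

Dawid, A. P., Murtas, R. and Musio, M. (2016). Bounding the probability of causation in mediation analysis. In \emph{Topics on Methodological and Applied Statistical Inference}, 75--84. Springer.

Demuru, G., Musio, M. and Dawid, A. P. (2026). Bounding the probability of causation for general outcomes, with covariates and mediators. arXiv:2612.13511.

Duarte, G., Finkelstein, N., Knox, D., Mummolo, J. and Shpitser, I. (2024). An automated approach to causal inference in discrete settings. \emph{J.\ Amer.\ Statist.\ Assoc.} 119.

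Fulcher, I. R., Shpitser, I., Marealle, S. and Tchetgen Tchetgen, E. J. (2020). Robust inference on population indirect causal effects: the generalized front-door criterion. \emph{J.\ R.\ Statist.\ Soc.\ B} 82, 199--214. arXiv:1711.03611.

G\'acs, P. and K\"orner, J. (1973). Common information is far less than mutual information. \emph{Problems of Control and Information Theory} 2, 149--162.

Halpern, J. Y. (2016). Sufficient conditions for causality to be transitive. \emph{Philosophy of Science} 83.

Hubbard, A. E. and van der Laan, M. J. (2008). Population intervention models in causal inference. \emph{Biometrika} 95, 35--47.

Kallus, N. (2022). What's the harm? Sharp bounds on the fraction negatively affected by treatment. \emph{Proc.\ NeurIPS}.

Karp, R. M. (1972). Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, 85--103. Plenum.

Kwon, S. and Roth, J. (2024). Testing mechanisms. arXiv:2404.11739.

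Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. \emph{Ann.\ Statist.} 44, 713--742.

Manski, C. F. (1990). Nonparametric bounds on treatment effects. \emph{Amer.\ Econ.\ Rev.} 80, 319--323.

Manski, C. F. (1997). Monotone treatment response. \emph{Econometrica} 65, 1311--1334.

Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. \emph{Proc.\ UAI}.

Miles, C. H. (2023). On the causal interpretation of randomised interventional indirect effects. \emph{J.\ R.\ Statist.\ Soc.\ B} 85. arXiv:2203.00245.

Mueller, S., Li, A. and Pearl, J. (2022). Causes of effects: learning individual responses from population data. \emph{Proc.\ IJCAI}, 2712--2718.

Murtas, R., Dawid, A. P. and Musio, M. (2017). New bounds for the probability of causation in mediation analysis. arXiv:1706.04857.

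Pearl, J. (2009). \emph{Causality}, 2nd ed. Cambridge University Press.

Shpitser, I. and Tchetgen Tchetgen, E. J. (2016). Causal inference with a graphical hierarchy of interventions. \emph{Ann.\ Statist.} 44, 2433--2466.

Tian, J. and Pearl, J. (2000). Probabilities of causation: bounds and identification. \emph{Ann.\ Math.\ Artif.\ Intell.} 28, 287--313.

Tian, J. and Pearl, J. (2002). A general identification condition for causal effects. \emph{Proc.\ AAAI}.

Wen, L., Sarvet, A. L. and Stensrud, M. J. (2024). Causal effects of intervening variables in settings with unmeasured confounding. \emph{J.\ Mach.\ Learn.\ Res.} 25.

Witsenhausen, H. S. (1975). On sequences of pairs of dependent random variables. \emph{SIAM J.\ Appl.\ Math.} 28, 100--113.

Xie, Y. and Li, A. (2026). Bounding probabilities of causation with partial causal diagrams. arXiv:2602.14503.

Xu, C. and Berger, A. (2019). Best finite constrained approximations of one-dimensional probabilities. \emph{J.\ Approx.\ Theory} 244, 1--36.

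Zhang, J., Tian, J. and Bareinboim, E. (2022). Partial counterfactual identification from observational and experimental data. \emph{Proc.\ ICML}, 26548--26558.

Zhou, L. and Sun, X. (2026). Sharp bounds for posterior causal attribution given complete factual records. arXiv:2611.11307.
\endgroup

\appendix
\renewcommand{\thesection}{A\arabic{section}}
\section{Proofs of lemmas and theorems}

\subsection{Proof of Lemma 1}

Under S1, $(Z(1),Z(0))$ is independent of $(A,Y(\cdot,\cdot))$ given $C$. This gives (iii), and also
\[
\Pr(Z=z,Y\le y\mid A=a,C)=\Pr\{Z(a)=z\mid C\}\,\Pr\{Y(a,z)\le y\mid A=a,C\}.
\]
A model with the correct law of $(C,A)$ is therefore compatible exactly when two conditions hold for all $a$ and $z$. The variable $Z(a)$ must have law $f_a$ given $C$. The law of $Y(a,z)$ given $(A=a,C)$ must be the observed law of $Y$ given $(A=a,Z=z,C)$. This proves (i) and (ii).

Conversely, let $\varepsilon,U_1,U_2$ be uniform and independent of each other and of $C$, and put $U=(U_1,U_2)$. Generate $(Z(1),Z(0))\sim\gamma$ from $(C,\varepsilon)$, and set $A=I(U_1\le\pi)$. If $U_1\le\pi$, generate $(Y(1,\cdot),Y(0,\cdot))$ from $(C,U_2)$ with the law specified for $(G_1,G_0)$. Otherwise let $Y(0,z)$ be the $U_2$-quantile of $Y$ given $(A=0,Z=z,C)$, and let $Y(1,z)$ be a fixed upper bound for $Y$, equal to 1 in the binary case. This model satisfies S1 and both conditions. \hfill$\square$

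\subsection{Proof of Theorem 1 and Corollary 1}

\emph{Necessity.} Take a compatible model satisfying $H_0$, and let $\nu$ be the law of $U$. Define $k(a,z,c)$ to be the function $g_Y(a,z,c,\cdot)$, regarded as an element of the separable space $L^1(\nu)$. The map $k$ is Borel, because its distance to any fixed element is Borel by Fubini's theorem. Since $U$ is independent of $(C,\varepsilon)$,
\[
0=E|Y(1)-Y(0)|=E\big\|k(1,Z(1),C)-k(0,Z(0),C)\big\|_{L^1(\nu)}.
\]
Hence $K=k(A,Z,C)$ equals $k(0,Z(0),C)$ almost surely. This is a function of $(C,\varepsilon)$, so $K\perp A\mid C$.

Given $(A,C)$, the variables $U$ and $\varepsilon$ are independent, and hence so are $U$ and $Z$. The law of $U$ given $(A,C)=(a,c)$ is $\nu_{a,c}=\nu\{\,\cdot\mid g_A(c,\cdot)=a\}$, which has a bounded density with respect to $\nu$. For any bounded Lipschitz function $h$,
\[
E\{h(Y)\mid A,Z,C\}=\int h\{K(u)\}\,\nu_{A,C}(du).
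\]
The right side is continuous in $K\in L^1(\nu)$ and Borel in $(A,C)$, so it is a Borel function of $(A,K,C)$. Thus $Y\perp Z\mid A,K,C$. A Borel embedding of $L^1(\nu)$ into $\mathbb R$ makes $K$ real.

\emph{Sufficiency.} Suppose \eqref{K} holds. Let $\varepsilon=(\varepsilon_1,\varepsilon_2)$ and $U=(U_1,U_2)$ have independent uniform components. Use $\varepsilon_1$ to draw $K^*$ from the law of $K$ given $C$. For each $a$, use $\varepsilon_2$ to draw $Z(a)$ from the law of $Z$ given $(A=a,K=K^*,C)$. Because $K\perp A\mid C$, the pair $(K^*,Z(a))$ has, given $C$, the observed law of $(K,Z)$ given $(A=a,C)$. So $Z(a)\sim f_a$ and $k(a,Z(a),C)=K^*$ almost surely, for both values of $a$.

Set $g_A(C,U)=I(U_1\le\pi)$. Let $Y(a,z)$ be the $U_2$-quantile of the observed conditional law of $Y$ given $(A,K,C)$, evaluated at the point
\[
\big(g_A(C,U),\ k(a,z,C),\ C\big).
\]
For $z=Z(a)$ this point is $(A,K^*,C)$ whatever the value of $a$, so $Y(1)=Y(0)$. The second condition in \eqref{K} shows that the model reproduces the law of $Y$ given $(A,Z,C)$.

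\emph{Corollary 1.} For (i), embed the range of $Z$ in $\mathbb R$, and let $K$ be the conditional distribution function of $Z$ given $(A,C)$, evaluated at $Z$. Then $K$ is uniform given $(A,C)$, and $Z$ is almost surely a function of $(A,K,C)$. So \eqref{K} holds.

For (ii), fix a stratum of $C$ and suppose \eqref{K} holds. If some value of $K$ has probability strictly between 0 and 1, its preimages under $k(1,\cdot,C)$ and $k(0,\cdot,C)$ are non-empty proper sets with $f_1(S)=f_0(T)$. This is excluded. So $K$ is a function of $C$, and $Y\perp Z\mid A,C$. The converse follows by taking $K$ constant.

For (iii), the same argument gives necessity, since $f_1(S)=f_0(T)$ for singletons means $p_1\in\{p_0,1-p_0\}$. For sufficiency take $K=0$, $K=Z$ or $K=|Z-A|$ in the three kinds of stratum respectively. \hfill$\square$

\subsection{Proof of Theorem 2 and Corollary 2}

Work conditionally on $A=1$ and $C$, and let $J(\gamma)$ denote the integral in \eqref{lambda}. We use the following classical inequality (Cambanis et al., 1976). If bounded variables $X,X'$ have quantile functions $x_u,x'_u$ and $\ell$ is finite and convex, then $E\ell(X-X')\ge\int_0^1\ell(x_u-x'_u)\,du$.

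\emph{Lower bound.} Let $h_u(z')$ be the $u$-quantile of $G_0(z')$. By Lemma 1,
\[
E\ell\{Y-Y(0)\}=\sum_{z,z'}\gamma(z,z')E\ell\{G_1(z)-G_0(z')\}
\ge\int_0^1\sum_{z,z'}\gamma(z,z')\ell\{q_u(z)-h_u(z')\}\,du\ge J(\gamma).
\]
In case (ii), S2 and Lemma 1(iii) force $G_1(z)\ge G_0(z')$ almost surely whenever $\gamma(z,z')>0$. The quantiles are then ordered in the same way, so the first inequality holds with equality.

\emph{Vertices.} If $\gamma=\sum_iw_i\gamma_i$ is a convex combination, then $J(\gamma)\ge\sum_iw_iJ(\gamma_i)$, because the minimum of a sum is at least the sum of the minima. So $J$ is minimized at a vertex of $\Gamma$. Every vertex is a basic solution of the margin constraints, and hence one of finitely many fixed linear functions of $(f_0,f_1)$. Choosing the first feasible minimizer in this list gives an optimal $\gamma$ that is measurable in $C$.

\emph{Attainment.} Take this $\gamma$. In case (i), the inner objective is continuous in $m$ and has a minimizer in $[\min_zq_u(z),\max_zq_u(z)]$. Let $m_u(z')$ be the smallest minimizer in that interval. In case (ii), the minimizer is $m_u(z')=\min\{q_u(z):\gamma(z,z')>0\}$. Both choices are bounded and measurable in $(u,C)$. With a single uniform variable $\xi$, put $G_1(z)=q_\xi(z)$ and $G_0(z')=m_\xi(z')$. Lemma 1 gives a compatible model with conditional expected loss $\lambda_\ell$, and in case (ii) this model satisfies S2. The unexposed contribute $\ell(0)=0$. Multiplying by $\pi$ and averaging over $C$ proves the theorem.

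\emph{Corollary 2(i).} For $\ell(x)=|x|$ and binary $Z$, the inner minimum is $|q_u(1)-q_u(0)|\min_z\gamma(z,z')$. Moreover,
\[
\sum_{z'}\min_z\gamma(z,z')=\min_{T\subseteq\{0,1\}}\Pr{}_\gamma\big[Z(1)\ne I\{Z(0)\in T\}\big].
\]
For fixed $T$, the minimum of this probability over $\gamma$ is $|p_1-f_0(T)|$, attained by nesting the two events. Minimizing over $T$ gives $\kappa$.

\emph{Corollary 2(ii).} The available laws $\gamma$ are now the products of couplings of the components. Lemma 1 and the lower bound and attainment arguments above apply to each such $\gamma$. For squared loss, the integrand of $J(\gamma)$ is $E\operatorname{var}\{q_u(Z(1))\mid Z(0)\}$.

We evaluate it by the usual product basis calculation (Witsenhausen, 1975). Let $c_j$ be the correlation of $Z_j(1)$ and $Z_j(0)$, and let $\chi^0_B$ be the orthonormal basis built from the $p_{0j}$. Then $E\{\chi_B(Z(1))\mid Z(0)\}=\chi^0_B(Z(0))\prod_{j\in B}c_j$. The integrand therefore equals
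\[
\sum_{B\ne\emptyset}\beta_u(B)^2\Big(1-\prod_{j\in B}c_j^2\Big).
\]
It is minimized, for all $u$ at once, by maximizing every $c_j^2$. The two extreme couplings of a binary pair give $c_j^2=\exp(-|\logit p_{1j}\mp\logit p_{0j}|)$, and the larger of these is $\theta_j$. Finally, the coefficients of $\mu$ are $\int_0^1\beta_u(B)\,du$, so the last claim follows from Jensen's inequality and Parseval's identity. \hfill$\square$

\subsection{Proof of Theorem 3}

Condition on $A=1$ and $C$, and put $m(z')=E\,G_0(z')$. Then
\[
E|G_1(z)-G_0(z')|\ge|\mu(z)-m(z')|=\int_0^1\big|I\{\mu(z)>t\}-I\{m(z')>t\}\big|\,dt .
\]
Averaging over $\gamma$ gives
\[
\Pr\{Y\ne Y(0)\}\ge\int_0^1\big|F(t)-f_0\{m>t\}\big|\,dt .
\]
If $\omega$ lists $\mathcal Z$ in decreasing order of $m$, then $f_0\{m>t\}\in\Sigma_\omega$ for all $t$. The integral is thus at least $\lambda$. Under S2 we have $\mu(z)\ge m(z')$ whenever $\gamma(z,z')>0$. Hence $f_0\{m>t\}\le F(t)$, and the integral is at least $\lambda_+$. Also, $\PIE=\Pr\{Y\ne Y(0)\}$ under S2.

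For attainment, take an optimal ordering $\omega$ and optimal points $x(t)\in\Sigma_\omega$ in either formula in \eqref{binary}. These are choices from finite sets and can be made measurably. Divide $(0,1)$ into consecutive intervals of lengths $f_1(z)$, in decreasing order of $\mu$. Divide it again into intervals of lengths $f_0(z')$, in the order $\omega$. Let $Z(1)$ and $Z(0)$ be the labels of the intervals that contain one uniform variable $\varepsilon$.

With an independent uniform $\xi$, let $G_1(z)=I\{\mu(z)>\xi\}$, and let $G_0$ be the indicator of the initial segment of $\omega$ with probability $x(\xi)$. Lemma 1 applies, and
\[
Y=I\{\varepsilon\le F(\xi)\},\qquad Y(0)=I\{\varepsilon\le x(\xi)\}.
\]
These differ with probability $\int_0^1|F(t)-x(t)|\,dt$. This attains $\lambda$ for the first formula. For the second it attains $\lambda_+$, and S2 holds because $x(t)\le F(t)$.

Replacing $G_0$ by $1-G_0$ preserves compatibility and changes the proportion affected from $w$ to $\Pr(A=1)-w$. So its maximum is $\Pr(A=1)-L$. Under S2, the PIE is at most $\Pr(A=1,Y=1)$, with equality for $G_0=0$. Making either replacement according to an independent coin with arbitrary bias, included in $U$, produces all intermediate values. \hfill$\square$

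\subsection{Proof of Theorem 4}

Condition on $A=1$, $C$ and $(G_1,G_0)$. Put $S_y=\{z:G_1(z)>y\}$ and $T_y=\{z':G_0(z')>y\}$. Then
\begin{align*}
\sum_{z,z'}\gamma(z,z')|G_1(z)-G_0(z')|
&=\int\sum_{z,z'}\gamma(z,z')\,|I(z\in S_y)-I(z'\in T_y)|\,dy\\
&\ge\int|f_1(S_y)-f_0(T_y)|\,dy\\
&\ge\rho\int|f_1(S_y)-f_0(S_y)|\,dy\ \ge\ \rho\,\Big|\sum_zG_1(z)\{f_1(z)-f_0(z)\}\Big|.
\end{align*}
Average over $(G_1,G_0)$, using Jensen's inequality and $E\,G_1(z)=\mu(z)$. Multiplying by $\pi$ and averaging over $C$ gives \eqref{rho}.

For sharpness, let $(S,T)$ attain the minimum that defines $\rho$, with $S=T=\emptyset$ where $f_0=f_1$. Let $G_1$ and $G_0$ be the indicators of $S$ and $T$. Choose $\gamma$ so that the events $\{Z(1)\in S\}$ and $\{Z(0)\in T\}$ are nested. Then $\PIIE(C)=\pi\{f_1(S)-f_0(S)\}$, and
\[
E\{|Y-Y(0)|\mid C\}=\pi|f_1(S)-f_0(T)|=\rho\,|\PIIE(C)|. \tag*{$\square$}
\]

\subsection{Proof of Theorem 5}

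Let $R$ be the random response type of $D$. No hidden variable has children in both $D$ and $M$, so $R$ is independent of the equations of $M$. A recursive system has exactly one solution. Hence, given $R=r$, the configuration $v$ has probability
\[
I(v\in N_r)Q_M(v),\qquad I(v\in N_r')Q_M(v),\qquad I(v\in N_r)Q_M^0(v)
\]
in the observed system, the system with $A$ set to 0, and the system defining $Y^*$, respectively. Since $Q_M=Q_M^0$ on $N_r'$,
\begin{align*}
\Lambda_{r,y}(Q_M)&=\Pr(Y>y\mid R=r)-\Pr\{Y(0)>y\mid R=r\},\\
\Lambda_{r,y}(Q_M)-\Lambda_{r,y}(Q_M^0)&=\Pr(Y>y\mid R=r)-\Pr(Y^*>y\mid R=r).
\end{align*}
Therefore
\[
E|Y-Y(0)|\ge\int E|\Lambda_{R,y}(Q_M)|\,dy\ge\rho(Q_M)\int|\Pr(Y>y)-\Pr(Y^*>y)|\,dy\ge\rho(Q_M)|\PIIE|.
\]

If $Q\in\mathcal Q$, then $Q^0\in\mathcal Q$, because substituting 0 for $A$ in the equations of $M$ gives another model on the graph. If $\rho(Q)=0$, some form has $\Lambda(Q)=0\ne\Lambda(Q^0)$. So $Q$ is a zero of one of the finitely many forms that do not vanish identically on $\mathcal Q$. It remains to show that the zero set of each such form, which is closed, has empty interior in $\mathcal Q$.

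Take $Q,Q'\in\mathcal Q$ with $\Lambda(Q')\neq0$. Realize the two models on independent copies of the hidden variables and errors. Let each observed variable, by its own independent coin, use its equation from the second model with probability $w$ and from the first otherwise. This is a model on the same graph. Its function $Q_w\in\mathcal Q$ is polynomial in $w$, and equals $Q$ at $w=0$ and $Q'$ at $w=1$. So $\Lambda(Q_w)$ is a non-zero polynomial, and it is non-zero for all small $w>0$. \hfill$\square$

\subsection{Proof of Theorem 6}

Condition on the training sample. Write $d=d_{\hat b}$ for the true function at the selected index, and $\hat d$ for its estimate. Taking expectations term by term,
\[
\hat s\,E(\hat\varphi\mid C)=\pi\hat\delta\{d+\hat b_1(p_0-\hat p_0)\}
+\pi\hat d\sum_z(2z-1)\frac{f_1(z)}{\hat f_1(z)}\{\mu(z)-\hat\mu(z)\}
-\frac{(1-\pi)\hat\pi}{1-\hat\pi}\hat b_1\hat\delta(p_0-\hat p_0).
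\]
Subtracting $\pi\delta d$ from the right side leaves
\[
\pi(\hat d-d)(\delta-\hat\delta)
+\pi\hat d\sum_z(2z-1)\frac{f_1(z)-\hat f_1(z)}{\hat f_1(z)}\{\mu(z)-\hat\mu(z)\}
+\hat b_1\hat\delta\,\frac{\pi-\hat\pi}{1-\hat\pi}(p_0-\hat p_0),
\]
which is $O(e^2)$ by R1. Thus $E\hat\varphi=E(\hat s\pi\delta d)+O(e^2)$.

Each of the four functions $d_b$ is estimated within $2e$. So $0\le|d|-\kappa\le4e$, and $\hat b\ne b$ only where $\Delta\le4e$. By R2, $E(\pi|\delta d|)=L+O(e^2)$. Since $\hat s\delta d\le|\delta d|$, we obtain
\begin{equation}\label{bias}
E\hat\varphi\le L+o_p(n^{-1/2}).
\end{equation}

The variables $\hat\varphi_i$ are conditionally independent, identically distributed and uniformly bounded. Let $\sigma_n^2$ be their conditional variance, so that $\hat\sigma-\sigma_n=o_p(1)$. Fix $\tau>0$ with $\tau^2<\alpha z_{1-\alpha}^2\sigma_0^2$. Where $\sigma_n\ge\tau$, \eqref{bias} and the Berry--Esseen theorem bound the conditional probability of non-coverage by $\alpha+o_p(1)$. Where $\sigma_n<\tau$, \eqref{bias} and Chebyshev's inequality give the same bound. Averaging over the training sample proves the first claim.

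For the second, note that $|\hat\delta\hat d-\delta d|\le4e$. Hence $\hat s\delta d<0$ only where $|\delta|\kappa\le|\delta d|\le4e$. Under R3, sign errors therefore contribute $O(e^2)$, and $E\hat\varphi=L+o_p(n^{-1/2})$. Also $(\hat s,\hat b)=(s,b)$ outside a set of probability $O(e)$, so $E(\hat\varphi-\varphi)^2=o_p(1)$. Since $E\varphi=L$, Chebyshev's inequality gives $n^{-1/2}\sum_i(\hat\varphi_i-\varphi_i)=o_p(1)$. \hfill$\square$

\end{document}
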